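\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Ordered search deterrence when visits are costly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sellers publicly commit to selling policies, and a buyer chooses whom to visit first. Olszewski and Zhang (2025) show that single prices are an equilibrium when visits are free, and leave costly visits open. We prove that, with a common search cost and uniform or nearly uniform valuations, every symmetric equilibrium in single prices survives when sellers may offer arbitrary menus of buy-now discounts, deposits and exploding offers. This holds at every search cost below the mean valuation. For small costs it holds for every smooth, positive, log-concave density on $[0,1]$. With uniform valuations and Hotelling search costs of at most $1/36$, a single price is the only symmetric pure equilibrium in first-visit and return prices. In contrast, single prices fail, even for arbitrarily small positive costs, if the buyer must buy and has a strong Hotelling preference between the products before she searches.
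\end{abstract}

\section{Introduction}

Getting a second offer takes effort. A homeowner must schedule another appointment, and a car buyer must drive to another dealer. A seller who recognizes its customers can add to this burden. It can charge more to those who come back, ask for a deposit to hold its price, or withdraw its offer once the customer walks out. Armstrong and Zhou (2016) show that deterring search is profitable under mild conditions when buyers discover a seller's policy only on arrival.

Olszewski and Zhang (2025) identify a force that works against these tactics. If policies are posted in advance, a seller who penalizes returning customers risks being visited last. When visits are free, any penalty sends the buyer first to a rival who charges a single price. So single prices are an equilibrium.

This argument breaks down when visits are costly. The buyer then strictly prefers to start at the cheaper seller, who can add a small return premium, keep the first visit, and earn more. In addition, symmetric equilibrium prices must be random. Olszewski and Zhang find this case intractable. They turn to a variant with Hotelling search costs, provide numerical evidence for it, and ask whether discrimination under small costs is exactly zero or only small.

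Our main result (Proposition \ref{p1}) is that single prices remain an equilibrium of the original model with uniform valuations at \emph{every} search cost below the mean valuation. (Above it, nobody visits any seller.) Sellers may deviate to any menu of buy-now discounts, deposits, cancellation fees and exploding offers. No menu is profitable, and a discriminatory menu that attracts first visits is strictly unprofitable. The result extends to nearly uniform densities at all such costs, and to smooth, positive, log-concave densities at small costs (Proposition \ref{p2}).

The reason is that a seller can cash in its lead in the race for the first visit in two ways. It can penalize returning customers, or it can raise its price. Compare a penalty and a price increase that lose the same first visits. The price increase roughly replicates the revenue from the penalty, and it also changes the profit from being visited second. So the price increase is better whenever a seller visited second would like to charge more. In equilibrium this is always the case: the highest price is the best price for a seller who is sure to be second, and competition for the first visit pushes all other prices below it.

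We then study two kinds of heterogeneity among buyers. For uniform valuations and Hotelling search costs $c\le 1/36$, we answer the question of Olszewski and Zhang. Their game has a unique symmetric pure equilibrium, and it involves no discrimination at all (Proposition \ref{p3}). They also conjecture that the outcome would be the same if the buyer instead knew part of her valuations before searching. This is false in general. If she must buy and has a strong Hotelling preference between the products, both sellers collect return premiums however small the search cost is (Proposition \ref{p4}).

Our results concern two sellers. Also, Propositions \ref{p1} and \ref{p2} establish equilibria without discrimination, but they do not exclude other mixed equilibria.

Section \ref{s11} reviews the literature and Section \ref{s2} sets out the model. Section \ref{s3} illustrates the main idea. Section \ref{s4} treats a common search cost, Section \ref{s5} treats heterogeneous buyers, and Section \ref{s6} concludes. One proof is in the appendix.

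\subsection{Literature review}\label{s11}

The closest paper is Olszewski and Zhang (2025), from which we take the model, the question and the Hotelling variant. The selling policies come from Armstrong and Zhou (2016), whose optimal monopoly mechanism combines buy-now discounts with deposits. The fact that recall policies do not affect the sales of a seller facing linear demand, which we use repeatedly, goes back to their analysis.

The buyer's problem under single prices is that of Weitzman (1979). We use its reformulation in terms of capped valuations, due to Kleinberg, Waggoner and Weyl (2016), Armstrong (2017) and Choi, Dai and Kim (2018). Mixed price equilibria have been computed for special valuation structures by Armstrong and Zhou (2011) and Ding and Zhang (2018), but are regarded as hard to characterize in general; see Sato and Shirakawa (2026). Choi, Dai and Kim (2018) and Haan, Moraga-Gonz\'alez and Petrikait\.e (2018) obtain pure equilibria by giving buyers information before they search. This literature assumes that a buyer can return at an unchanged price. We ask whether sellers would choose to let her.

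Comparing policies that are equally attractive to the buyer is in the spirit of competition in utility space (Armstrong and Vickers, 2001). Here the relevant quantity is the difference between the utilities of two search orders. The use of the highest price in a mixed equilibrium is familiar from Varian (1980). Au and Whitmeyer (2023) study how competition for the first visit disciplines information provision.

\section{Model}\label{s2}

There are two sellers with zero production costs, and a buyer who wants at most one unit. Her valuations $v_1,v_2$ are independent draws from a distribution $F$ on $[0,1]$. Its density $f$ is positive and continuously differentiable on $[0,1]$. We write $\bar F=1-F$ and $\eta=\max|f'|/f$, so the uniform distribution has $\eta=0$.

The buyer must visit a seller to learn her valuation and to buy. Each visit costs $c\in(0,\E v_i)$, returning is free, and not buying is worth zero. Define $r\in(0,1)$ and $u$ by
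\[
\int_r^1(v-r)\,dF(v)=c,\qquad u=1-r .
\]
For the uniform distribution, $u=\sqrt{2c}$.

A \emph{contract} is a pair $(a,e)\in[0,\infty]^2$. A buyer who takes it pays the seller $a$ if she eventually buys its product, and $e$ otherwise. A \emph{menu} is a compact set of contracts that includes $(\infty,0)$, the option to leave for good. The \emph{price} $p$ of a menu is its lowest $a$. If the menu contains $(p,0)$, its other contracts are redundant and we call it a \emph{single price}. Otherwise it is \emph{discriminatory}.

Sellers simultaneously post menus and commit to them. The buyer sees both and decides where to start. After learning her valuation there, she makes a final choice of one contract from that seller's menu. She may then visit the other seller, and she finally decides what to buy. At the second seller she has nothing left to learn, so only the price of its menu matters.

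We study subgame perfect equilibria. A buyer who is indifferent about a visit makes it, and in a symmetric equilibrium she treats identical sellers alike.

\subsection{Discussion of the selling policies}

A buy-now discount with first-visit price $p$ and return premium $\tau$ consists of the contracts $(p,\infty)$ and $(p+\tau,0)$. An exploding offer is $(p,\infty)$ alone. A deposit $e$ for the right to buy later at price $s$ is $(e+s,e)$. Menus exclude entry fees and payments for visiting.

We call the game above the \emph{menu game}. In the \emph{two-price game} of Olszewski and Zhang, sellers choose only $p\ge0$ and $\tau\ge0$. In the \emph{single-price game}, $\tau=0$.

\section{Example (a small return premium)}\label{s3}

This section is heuristic and is not used in the proofs. Let valuations be uniform, and let both prices be close to $p$. Denote by $D_1$ and $D_2$ a seller's demand when it is visited first and second. Let $R$ be the probability that a buyer who starts at this seller leaves and then returns.

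A small premium $\tau$ does not change $D_1$. It earns $\tau R$ if the seller is visited first, and it lowers the buyer's gain from starting there by $\tau R$.

A small price increase $\delta$ lowers that gain by $\delta(D_1-D_2)$. So it loses the same first visits if $\delta(D_1-D_2)=\tau R$. Both demands have slope $-1$. Hence the price increase earns $\delta(D_2-p)$ if the seller is second, and
\[
\delta(D_1-p)=\tau R+\delta(D_2-p)
\]
if it is first. In either position it beats the premium by $\delta(D_2-p)$, and $D_2-p$ is the marginal profit of a seller visited second.

\section{Results for a common search cost}\label{s4}

\subsection{Posting single prices}

Let seller 1 charge $p\le r$, let seller 2 charge $q\le r$, and put $d=q-p$. By Weitzman's rule, a buyer who holds an option worth less than $r$ minus the remaining seller's price visits that seller. So, up to null events, seller 1 sells
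\begin{align*}
\text{when visited first, iff }\ & v_1>p\ \text{ and }\ v_1+d>\min\{v_2,r\};\\
\text{when visited second, iff }\ & v_1>p\ \text{ and }\ \min\{v_1,r\}+d>v_2 .
\end{align*}
Let $D_1(p,q)$ and $D_2(p,q)$ be the probabilities of these events, and let $\pi_k=pD_k$. The subscripts refer to positions. The second event is contained in the first, so $\pi_1\ge\pi_2$. For $d\ge0$, the difference $D_1-D_2$ equals
\begin{equation}\label{Delta}
\Delta(d)=\bar F(r)\bar F(r+d)+\int_{r-d}^{r}f(v)\bar F(v+d)\,dv>0 .
\end{equation}
The buyer's payoffs from starting at seller 1 and at seller 2 coincide at $p=q$, and their derivatives in $p$ are $-D_1$ and $-D_2$. So for $p\le q$ her gain from starting at seller 1 is
\begin{equation}\label{gain}
\int_p^q\Delta(q-y)\,dy .
\end{equation}
For the uniform distribution, $\Delta(d)=u^2-\frac12\min\{u,d\}^2$, and
\begin{equation}\label{unif}
\begin{aligned}
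D_1&=1-p-\tfrac12(1-q)^2+\tfrac12u^2\qquad\text{if }d\ge-u,\\
D_2&=q(1-p)+\tfrac12(1-p)^2-\tfrac12\max\{u,d\}^2 .
\end{aligned}
\end{equation}

We need only the following facts about equilibrium prices.

\begin{lemma}\label{l1}
The single-price game has a symmetric equilibrium. In any such equilibrium, the price distribution $G$ is atomless, and the top $P$ of its support is at most $r$. With $\Pi_2(y)=\int\pi_2(y,q)\,dG(q)$,
\begin{equation}\label{eq}
\Pi_2(z)+z\int_{q\ge z}\Delta(q-z)\,dG(q)\le\Pi_2(P)\qquad\text{for all }z\le r,
\end{equation}
with equality on the support. In particular, the left derivative $\Pi_2'(P)$ is nonnegative.
\end{lemma}

\noindent\textbf{Proof:} A price above $r$ attracts no visits, while the price $r/2$ earns at least $\pi_2(r/2,0)>0$. So equilibrium prices lie in $(0,r]$. An atom would be undercut, because $\Delta(0)>0$. The profit from a price $z\le r$ is therefore the left side of (\ref{eq}). It is continuous in $z$, so it is maximal at every point of the support, including $P$.

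Existence follows the argument of Dasgupta and Maskin (1986). Take symmetric equilibria on finer and finer grids in $[0,r]$, converging weakly to some $G$. Joint profit is continuous on $[0,r]^2$, so the equilibrium profits converge to the profit of $G$ against $G$. By passing to the limit, no price that is not an atom of $G$ earns more than this. A positive atom earns at most the limit of the profits of prices just below it. The price $0$ and prices above $r$ earn nothing. \qed

\subsection{Posting menus}

\begin{proposition}\label{p1}
Let valuations be uniform, and let $c\in(0,1/2)$. Every symmetric equilibrium of the single-price game is an equilibrium of the menu game. Moreover, a deviation to a discriminatory menu that is visited first with positive probability strictly lowers profit.
\end{proposition}

The proof replaces a menu by the single price that attracts the same first visits. Steps 1 and 2 are written for general $F$, since we use them again.

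\bigskip
\noindent\textbf{Proof: Step 1.} We bound what a menu earns by what it costs the buyer. Let seller 1 post a menu $M$ with price $p\le r$, and let seller 2's price be $q\le r$. Put $b=(\min\{v_2,r\}-q)_+$. By the definition of $r$, for every $y\ge0$,
\[
\max\big\{y,\ \E\max\{y,v_2-q\}-c\big\}=\E\max\{y,b\}.
\]
Consider a buyer who starts at seller 1 and learns that $v_1=v$. Her continuation payoffs under $M$ and under the single price $p$ are therefore
\[
U(v)=\max_{(a,e)\in M}\E\max\{v-a,\,b-e\},\qquad U^0(v)=\E\max\{v-p,\,b\}.
\]
Let $\ell=U^0-U\ge0$, and let $L(M,q)=\int\ell\,dF$ be her expected loss. It is continuous in $q$ and $r$.

\begin{lemma}\label{l2}
If $M$ is discriminatory and $q<r$, then $L(M,q)>0$. For any $M$, if $p-q\le u$, then:

(a) seller 1 earns at most $\pi_1(p,q)+(1+\eta p)L(M,q)$ when visited first;

(b) $L(M,q)=\int_q^r\lambda(s;q,r)f(s+p-q)\,ds$, where the function $\lambda\ge0$ is nonincreasing in $q$ and nondecreasing in $r$.
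\end{lemma}

\begin{proof}
Put $s=v-p+q$ and $Y=b+q=\max\{q,\min\{v_2,r\}\}$. Relative to the single price, the loss from contract $(a,e)$ is the expectation of
\[
\begin{cases}
\min\{a-p,\ s-Y+e\}&\text{if }Y\le s,\\
\min\{Y-s+a-p,\ e\}&\text{if }Y\ge s.
\end{cases}
\]
Let $\lambda(s;q,r)=\ell(v)$ be the minimum of this expectation over $M$. It is zero for $s\le q$, where the buyer can leave, and for $s\ge r$, where she can buy at $p$.

Let $q<s<r$. The displayed expression weakly falls as $Y$ moves toward $s$ from either side. Raising $q$ or lowering $r$ moves $Y$ toward $s$, which gives (b). Also, $Y$ lies on each side of $s$ with positive probability, so only the contract $(p,0)$ has zero loss. Since $M$ is compact, this gives the first claim.

For (a), the envelope theorem implies that almost every type $v$ buys from seller 1 with probability $U'(v)$. Write her expected payment to seller 1 as $pU'(v)+m(v)$. Under the single price she could search and buy in the same way and save $m(v)$. Hence $m(v)\le\ell(v)$, and the seller earns at most
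\[
\pi_1(p,q)+\int_0^1(\ell-p\ell')f\,dv .
\]
Since $p-q\le u$, we have $\ell(0)=\ell(1)=0$. Integration by parts turns the integral into $\int\ell\,(f+pf')\,dv\le(1+\eta p)L(M,q)$.
\end{proof}

\noindent\textbf{Step 2.} We construct the replacement price. Let seller 2 play an equilibrium $G$ of Lemma \ref{l1}, and let seller 1 deviate to $M$. If $p>r$, it is never visited, so assume $p\le r$. By (\ref{gain}), starting at seller 1 is optimal against exactly those prices in the support of $G$ that belong to the closed set
\[
Q=\Big\{q\in\operatorname{supp}G:\ q\ge p,\ \ L(M,q)\le\int_p^q\Delta(q-y)\,dy\Big\}.
\]
If $G(Q)=0$, the deviation earns $\Pi_2(p)\le\Pi_2(P)$ and is not profitable. Otherwise let $z=\min Q$. Then $p\le z<P$, and by Lemma \ref{l2}, $z>p$ if $M$ is discriminatory.

For $q\ge z$, Lemma \ref{l2}(b) gives $L(M,q)\le e^{\eta(q-z)}L(M,z)$. Also $(1+\eta p)e^{\eta(q-z)}\le e^{\eta q}$. By Lemma \ref{l2}(a), and because $\pi_2\le\pi_1$, the menu earns at most
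\[
\pi_1(p,q)+e^{\eta q}\int_p^z\Delta(z-y)\,dy
\]
against any $q\ge z$, wherever the buyer starts. Against $q<z$ it earns $\pi_2(p,q)$.

The single price $z$ earns $\pi_1(z,q)$ against $q>z$ and $\pi_2(z,q)$ against $q<z$. So its profit exceeds that of the menu by at least $\int_p^z\Gamma(y)\,dy$, where
\begin{equation}\label{Gamma}
\Gamma(y)=\int_{q<z}\partial_y\pi_2(y,q)\,dG+\int_{q\ge z}\big[\partial_y\pi_1(y,q)-e^{\eta q}\Delta(z-y)\big]\,dG .
\end{equation}
Since $z$ earns the equilibrium profit, it remains to show that $\Gamma(y)>0$ for almost all $y<z$.

\bigskip
\noindent\textbf{Step 3.} Now let $F$ be uniform. Put $d=q-y$ and
\[
\varphi(y,q)=y\big[q(1-y)+\tfrac12(1-y)^2-\tfrac12u^2\big].
\]
By (\ref{unif}), $\pi_2=\varphi$ if $d\le u$, and $\pi_2=\varphi-\frac12y(d^2-u^2)$ if $d>u$. In both cases
\[
\partial_y\pi_2\ge\partial_y\varphi-\tfrac12(d_+)^2 .
\]
For $q\ge z$ we have $d\ge0$ and $\pi_1=\varphi+y(u^2-\frac12d^2)$. Since $\Delta\le u^2$,
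\[
\partial_y\pi_1-\Delta(z-y)\ge\partial_y\varphi-\tfrac12d^2 .
\]
Let $\Phi(y)=\int\varphi(y,q)\,dG$. As $d\le P-y$, we obtain
\[
\Gamma(y)\ge\Phi'(y)-\tfrac12(P-y)^2 .
\]

With $\mu$ the mean of $G$,
\[
\Phi'(y)=\tfrac12(1-y)(1-3y)-\tfrac12u^2+\mu(1-2y),\qquad \Phi''(y)=-2+3y-2\mu .
\]
The functions $\Phi$ and $\Pi_2$ agree just below $P$, so $\Phi'(P)\ge0$ by Lemma \ref{l1}. Since $\Phi'<0$ on $[1/2,1]$, this forces $P<1/2$. Hence $\Phi''\le-1/2$ on $[0,P]$, and $\Phi'(y)\ge(P-y)/2$. Therefore $\Gamma(y)\ge(P-y)/4>0$. \qed

\subsection{Other distributions of valuations}

When $f$ is not constant, a menu can earn the seller more than it costs the buyer. But the excess is earned only on first visits, and (\ref{eq}) limits how often a given price is visited first. In two cases this is enough to keep $\Gamma$ positive.

\begin{proposition}\label{p2}
(a) There is $\bar\eta>0$ such that the conclusions of Proposition \ref{p1} hold for every density with $|f'|\le\bar\eta f$ and every $c\in(0,\E v_i)$.

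(b) Let $f$ be positive, continuously differentiable and log-concave on $[0,1]$. There is $\bar c>0$ such that they hold for every $c\in(0,\bar c)$.
\end{proposition}

The proof is in the appendix.

\section{Results for heterogeneous buyers}\label{s5}

\subsection{Hotelling cost of visiting sellers}

Following Olszewski and Zhang, let valuations be uniform, and let the buyer privately know a location $x$ drawn uniformly from $[0,1]$. Visiting seller 1 costs $cx$, and visiting seller 2 costs $c(1-x)$. Put
\[
\kappa=1+\tfrac12\sqrt c,\qquad p^*=\sqrt{1+\kappa^2}-\kappa .
\]
They obtain this candidate price from a first-order condition, and check it on a grid of deviations for $c=0.01$.\footnote{Their displayed formula has $\sqrt{c/2}$ in place of $\sqrt c/2$. Their first-order condition and their numerical value $p^*=0.4$ agree with the formula here.}

\begin{proposition}\label{p3}
Let valuations be uniform, and let $0<c\le1/36$. Both sellers posting the single price $p^*$ is an equilibrium of the menu game. It is the only symmetric pure equilibrium of the two-price game.
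\end{proposition}

Intuitively, buyers near the middle are the likeliest to return, so they suffer most from a premium. They are also the ones who switch their first visit.

\bigskip
\noindent\textbf{Proof:} Put $u_1=\sqrt{2cx}$ and $u_2=\sqrt{2c(1-x)}$. Suppose both prices are at most $1-\sqrt{2c}$, a number above $3/4$. Then (\ref{unif}) holds with $u=u_2$ in $D_1$ and $u=u_1$ in $D_2$, we still have $D_1\ge D_2$, and Lemma \ref{l2} holds with $r=1-u_2$. Let $A(x)$ be the buyer's gain from starting at seller 1 rather than seller 2. By the envelope theorem,
\begin{equation}\label{slope}
A'(x)=-c(\sigma_1+\sigma_2),
\end{equation}
where $\sigma_i$ is the probability that she makes no second visit after starting at seller $i$.

\bigskip
\noindent\textbf{Step 1.} Let the sellers post single prices $p$ and $q$, and put $d=q-p$. By Weitzman's rule, the buyer starts at seller 1 when $u_1-u_2<d$, that is, when $x<x^*$. Here
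\[
x^*=\frac12+\frac{d\sqrt{4c-d^2}}{4c}\quad\text{if }|d|\le\sqrt{2c},
\]
and $x^*$ is $1$ or $0$ for larger or smaller $d$. We have $d\ge-u_2$ for $x<x^*$, and $d\le u_1$ for $x>x^*$. Integrating (\ref{unif}) over $x$, seller 1's demand is
\begin{equation}\label{demand}
\tfrac12(1-q^2)+\kappa d+E,\qquad E=\tfrac14d^2+\big(x^*-\tfrac12\big)\big(c-\tfrac12d^2\big)-\tfrac12d\sqrt c .
\end{equation}
As $E=O(d^2)$, the first-order condition at $d=0$ is $\frac12(1-q^2)=\kappa q$. Its solution is $q=p^*\in(0.39,0.42)$.

We claim that $E\le\frac34d^2$. If $d\ge0$, then $0\le x^*-\frac12\le d/(2\sqrt c)$, so $E\le\frac14d^2$. If $d<0$, then
\[
E\le\tfrac12d^2+\big[\tfrac12|d|\sqrt c-(\tfrac12-x^*)c\big].
\]
For $|d|\le\sqrt{2c}$, the bracket is at most $|d|^3/(8\sqrt c)\le\frac14d^2$. For larger $|d|$, it equals $\frac12|d|\sqrt c-\frac12c\le\frac18d^2$. This proves the claim.

So, against $q=p^*$, a single price $p\le3/4$ earns
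\begin{equation}\label{slack}
\kappa q^2-\kappa d^2+pE\le\kappa q^2-\tfrac7{16}d^2 .
\end{equation}
A menu with price $p>3/4$ is never visited first. It earns at most $\frac3{16}(q+\frac18)<\kappa q^2$.

\bigskip
\noindent\textbf{Step 2.} Let seller 1 deviate to a discriminatory menu with price $p\le3/4$, and let $A$ refer to the single prices $p$ and $p^*$. If nobody starts at seller 1, the menu earns at most as much as the single price $p$. Otherwise, let $\hat x\le x^*$ be the largest location at which starting there is optimal.

By Lemma \ref{l2}(b), the buyer's loss from the menu is nondecreasing in $x$ on $[0,\hat x]$, so it is at most $A(\hat x)$. By Lemma \ref{l2}(a) and (\ref{unif}), the menu's profit exceeds that of the single price $p$ by at most
\begin{equation}\label{extra}
\hat xA(\hat x)-(x^*-\hat x)\,p\,\big(c-\tfrac12d^2\big)_+ .
\end{equation}

Suppose $|d|\ge\sqrt c/2$. A buyer who starts at seller 2 can always go on to seller 1. Hence $A(\hat x)\le c(1-\hat x)\sigma_1$, where $\sigma_1=u_2+d$. Thus (\ref{extra}) is at most
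\[
\tfrac14c\big(\sqrt{2c}+|d|\big)\le c|d|\le2\sqrt c\,d^2\le\tfrac13d^2 .
\]
By (\ref{slack}), the deviation is not profitable.

Suppose $|d|<\sqrt c/2$. Then $x^*\le3/4$ and $A(x^*)=0$. On $[0,x^*]$,
\[
\sigma_1+\sigma_2=u_2+d+(u_1-d)_+\le2\sqrt c .
\]
So (\ref{slope}) gives $\hat xA(\hat x)\le\frac32c\sqrt c\,(x^*-\hat x)\le\frac14c\,(x^*-\hat x)$. On the other hand,
\[
p\big(c-\tfrac12d^2\big)\ge\big(0.39-\tfrac1{12}\big)\tfrac78c>\tfrac14c .
\]
Hence (\ref{extra}) is nonpositive. This proves that $p^*$ is an equilibrium.

\bigskip
\noindent\textbf{Step 3.} Let $(p,\tau)$ be a symmetric pure equilibrium of the two-price game. Profits are positive, since a small single price makes some sales. If $p>3/4$, each seller earns at most $\max_{y\ge3/4}y(1-y)=3/16$. The single price $1/2$ would then attract all first visits and earn at least $\frac12(\frac12-\frac1{32})>3/16$. So $p\le3/4$. If $\tau=0$, Step 1 gives $p=p^*$. It remains to exclude $\tau>0$.

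Consider a buyer who starts at a seller posting $(p,\tau)$. Let the other seller have a price $q$ close to $p$, and let visiting it cost $c'$. Put
\[
W=\tfrac12(1-q)^2-c',\qquad\hat\tau=\min\{\tau,W\},\qquad w=\sqrt{2c'+2\hat\tau}.
\]
She is indifferent between buying at once and searching at the valuation $1-w+p-q+\hat\tau$. She returns with probability $R=\frac12[(1-w)^2-q^2]$, and buys nothing with probability $(p+\hat\tau)q$. The first and the second seller therefore earn
\begin{equation}\label{two}
p(1-p-W)+\tau R\qquad\text{and}\qquad q\big[p+W-(p+\hat\tau)q\big].
\end{equation}
At equal prices, being first raises a seller's demand by $c+p\hat\tau$. By (\ref{slope}), each buyer starts at the nearer seller. Among buyers who do so, $W$ and $R$ are largest at $x=1/2$. From now on, $W$, $R$ and $w$ denote the values at $x=1/2$.

If $\tau\ge W$, nobody returns, and so $p>0$. Switching to the single price $p$ leaves the seller's profit in each position unchanged and attracts more first visits. This is profitable. Hence $0<\tau<W$, $R>0$ and $w=\sqrt{c+2\tau}$.

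\bigskip
\noindent\textbf{Step 4.} The first visit of the buyer at $x=1/2$ is worth $J=p(c+p\tau)+\tau R$ to a seller. For this buyer, $\sigma_1=\sigma_2=w-\tau$. By (\ref{slope}), a marginal increase in $A(1/2)$ is thus worth
\[
\Lambda=\frac{J}{2c(w-\tau)}
\]
per unit to seller 1.

Lowering seller 1's premium raises $A(1/2)$ at rate $R$. By (\ref{two}), it lowers the profit from the buyers $x<1/2$ at a total rate of at most $R/2$. So equilibrium requires $\Lambda\le1/2$.

Raising seller 1's price at a fixed premium lowers $A(1/2)$ at rate $c+p\tau$. Its demand is at least $\frac12(1-p^2-p\tau)$. By (\ref{two}), demand falls at rate $1$ in the first position, and at a rate of at most $1+\tau$ in the second. So equilibrium also requires
\[
\tfrac12(1-p^2-p\tau)-p\big(1+\tfrac12\tau\big)-\tfrac12(c+p\tau)\le0 .
\]
Since $p\tau\le\frac12p(1-p)^2\le\frac2{27}$, this gives $p^2+2p\ge1-c-3p\tau\ge\frac34$. Hence $p>0.32$ and $p^3>c$. But then $w\le\sqrt{p^2+2\tau}\le p+\tau/p$, and
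\[
c(w-\tau)<pc+c\tau/p<pc+p^2\tau\le J .
\]
So $\Lambda>1/2$, a contradiction. \qed

\subsection{Preferences known before search}

Return to a general $F$ and a common cost $c\in(0,\E v_i)$, and let the location affect tastes instead. Up to a constant, the two products are now worth $v_1-tx$ and $v_2-t(1-x)$, and the buyer must buy one of them. Let
\[
\theta=t(1-2x)+p_2-p_1
\]
be seller 1's advantage before search. The buyer's tie-breaking rule is part of the equilibrium, and we take it to depend only on $\theta$ and the two premiums.

\begin{proposition}\label{p4}
Let $t\ge5$ and $c\in(0,\E v_i)$. Both sellers charging $t$ is an equilibrium of the single-price game, but not of the two-price game. The two-price game has an equilibrium with a common deterministic first-visit price and possibly random premiums. In every such equilibrium, this price is $t$, and each seller collects a positive premium with positive probability. Consumer surplus and total surplus are strictly lower than under the single price $t$.
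\end{proposition}

Here the sales that a premium loses, including those lost with first visits, exactly offset the sales that it gains by deterring search. The premium is pure revenue.

\bigskip
\noindent\textbf{Proof:} Write the buyer's payoff as $V(\theta)-t(1-x)-p_2$, where the function $V$ depends on the policies only through $(\tau_1,\tau_2)$. It is convex, and $V'(\theta)$ is almost everywhere the probability that she buys from seller 1. If $|\theta|\ge1$, she visits only her favorite seller. So, whatever the premiums, $V(\theta)=\theta_++\E v_i-c$ for $|\theta|\ge1$.

Put $d=p_2-p_1$, so that $\theta$ is uniform on $[d-t,d+t]$. If $|d|\le t-1$, seller 1's demand is $[V(d+t)-V(d-t)]/2t=(t+d)/2t$. Its profit is
\begin{equation}\label{sep}
\frac{p_1(t+p_2-p_1)+\rho_1(\tau_1,\tau_2)}{2t},\qquad
\rho_1=\tau_1\int_{-1}^1\Pr(\text{return to seller 1}\mid\theta)\,d\theta .
\end{equation}
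Nobody returns at a premium of $1$ or more, so we may take $\tau_i\in[0,1]$.

By (\ref{sep}), a common first-visit price must equal $t$. Against $p_2=t$, prices outside the range of (\ref{sep}) earn less than $t/2$. Indeed, a price below $1$ earns at most $2$. A price above $2t-1$ sells with probability at most $1/t$, and not at all if it exceeds $2t+1$, so it earns at most $2+2/t$. Thus $t$ is an equilibrium of the single-price game. Moreover, the equilibria in the statement correspond to those of the game in premiums with payoffs $(\rho_1,\rho_2)$.

Simon and Zame (1990) prove the following. If strategy spaces are compact metric, and the payoff correspondence is bounded and upper hemicontinuous with nonempty, convex, compact values, then some measurable selection from it has a mixed equilibrium. Here, given where the buyer starts, her payoff and her return probability are continuous in $(\theta,\tau_1,\tau_2)$. Her optimal starting probabilities, as functions of $\theta\in[-1,1]$, form a convex, weak$^*$ compact set with a closed graph in $(\tau_1,\tau_2)$. So the theorem applies to the game in premiums.

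Next fix $\varepsilon\in(0,r/2)$, and consider buyers with $\theta\in(\varepsilon,2\varepsilon)$. Without premiums, they gain at least $\int_0^\varepsilon\Delta>0$ by starting at seller 1, as in (\ref{gain}). A premium at seller 2 can only raise this gain, and a premium $\tau_1$ lowers it by at most $\tau_1$. So for a small $\tau_1>0$ they start at seller 1 whatever $\tau_2$ is, and they return with positive probability. Each seller can thus guarantee itself $\rho_i>0$, and must collect premiums in equilibrium.

Finally, without premiums the buyer could act in the same way and save what she pays in premiums, so consumer surplus is strictly lower with them. Under equal single prices, her search maximizes total surplus. When premiums are paid, a positive mass of buyers see both products and buy the worse one. \qed

\bigskip
\noindent\textbf{Remark 1.} The failure of single prices does not require uniformly distributed tastes. Suppose that at equal prices $\theta$ has density $g(\theta/t)/t$, where $g$ is symmetric and continuously differentiable, and $g(0)>0$. This covers independent normal taste components. By the first-order condition, a symmetric equilibrium single price is $O(t)$. A fixed small premium changes $V$ only on $[-1,1]$. Integrating by parts and using $g'(0)=0$, it changes demand by $o(t^{-2})$, while it collects revenue of order $1/t$. So, given $F$ and $c$, it is a profitable deviation for all large $t$.

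\section{Conclusion}\label{s6}

The discipline imposed by competition for the first visit does not depend on visits being free. In a duopoly with identical buyers and uniform or nearly uniform valuations, single prices withstand all menus of discounts, deposits and exploding offers at every search cost below the mean valuation. In that setting, free recall is an equilibrium outcome and need not be assumed.

The discipline can fail when buyers have strong preferences before they search. In the equilibria of Proposition \ref{p4}, the buy-now price equals the price that would prevail under a ban on discounts, so the discount is in fact a surcharge. Two questions remain open: whether Proposition \ref{p1} holds for all log-concave densities at all costs, and whether the common-cost game has other mixed equilibria in which sellers discriminate.

\section{Appendix: proof of Proposition \ref{p2}}

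By Steps 1 and 2 of the proof of Proposition \ref{p1}, it suffices to show that $\Gamma(y)>0$ for almost all $y<z$, for every $z$ in the support of $G$. Note that $e^{-\eta}\le f\le e^{\eta}$. Below, $C$ denotes constants that depend only on an upper bound for $\eta$.

\bigskip
\noindent\textbf{Step 1.} Since $\pi_1(y,q)=\pi_2(y,q)+y\Delta(q-y)$ for $q\ge y$, (\ref{Gamma}) becomes
\[
\Gamma(y)=\Pi_2'(y)+\int_{q\ge z}\Big[\Delta(q-y)-\Delta(z-y)-y\Delta'(q-y)-(e^{\eta q}-1)\Delta(z-y)\Big]dG .
\]
By (\ref{Delta}),
\[
\Delta'(d)=\begin{cases}
\bar F(r)[f(r-d)-f(r+d)]-\int_r^{r+d}f(v-d)f(v)\,dv&\text{if }d<u,\\[2pt]
\int_r^1[f(r-d)-f(v-d)]f(v)\,dv&\text{if }d>u.
\end{cases}
\]
Hence
\[
-e^{2\eta}d\,\mathbf 1_{\{d<u\}}-C\eta ud\le\Delta'(d)\le C\eta ud .
\]
Also, $\Delta$ is the probability of an event whose area lies between $u^2/2$ and $u^2$. So $(e^{\eta q}-1)\Delta(z-y)\le C\eta\,q\Delta(q-z)$. By (\ref{eq}),
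\[
\int_{q\ge z}q\Delta(q-z)\,dG\le\Pi_2(P)-\Pi_2(z)+Cu^2(P-z).
\]
Combining these bounds,
\begin{equation}\label{bound}
\Gamma(y)\ge\Pi_2'(y)-\tfrac12e^{2\eta}\min\{u,P-y\}^2-C\eta\big[u(P-y)+\Pi_2(P)-\Pi_2(z)\big].
\end{equation}
We also record that, with $d=q-y$,
\begin{equation}\label{D2}
-\partial_yD_2=f(y)F(q)+\begin{cases}
\int_y^rf(v)f(v+d)\,dv+\bar F(r)f(r+d)&\text{if }d<u,\\[2pt]
\int_q^1f(v-d)f(v)\,dv&\text{if }d>u.
\end{cases}
\end{equation}

\bigskip
\noindent\textbf{Step 2: part (a).} Take $\eta\le1$. For $q\le y$, we have $-\partial_yD_2\ge e^{-2\eta}(1+d)$ and $D_2\le e^{2\eta}(1-y)(1+d)$. So $\Pi_2'(P)\ge0$ implies $P\le e^{4\eta}(1-P)$, and hence $P\le\frac12+C\eta$.

By (\ref{D2}), away from $y=q-u$ we have $-\partial_yD_2\ge1-y-C\eta$ and $\partial_y^2D_2\le1+C\eta$. Thus $\partial_y^2\pi_2\le-2+3y+C\eta$. At $y=q-u$, the derivative $\partial_y\pi_2$ jumps down. It follows that $\Pi_2'(y)\ge(\frac12-C\eta)(P-y)$.

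Finally, $\Pi_2(P)-\Pi_2(z)\le P-z$, because $\partial_y\pi_2\le1$. So (\ref{bound}) gives $\Gamma(y)\ge(\frac14-C\eta)(P-y)$, with $C$ independent of $c$. This proves (a).

\bigskip
\noindent\textbf{Step 3: part (b).} Fix a log-concave $f$, and take any sequence of costs tending to zero, with symmetric equilibria $G$. It suffices to show that $\Gamma>0$ eventually along a subsequence. By (\ref{D2}), $D_2$ and $\partial_yD_2$ converge uniformly to
\[
D(y,q)=\E\bar F\big(y+(v_2-q)_+\big)
\]
and to $\partial_yD$, which are continuous.

Let $h=-\partial_yD/D$. It has two standard properties (see Quint, 2014). First, it is nonincreasing in $q$. Indeed, $h$ is an average of the increasing hazard rate $f/\bar F$ at $y+(v_2-q)_+$, weighted by $\bar F$. By log-concavity, raising $q$ shifts $(v_2-q)_+$ down in the likelihood ratio order. Second,
\[
h(y,y)=\frac{f(y)F(y)+\int_y^1f^2}{\frac12(1-F(y)^2)}
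\]
is nondecreasing. Its derivative has the sign of $f'+hf$, and $h\ge f/\bar F\ge-f'/f$.

Pass to a subsequence along which $G$ converges to some $G_0$, and the two ends of its support converge to $\alpha\le\beta$. By (\ref{eq}), both $\alpha$ and $\beta$ maximize $y\int D(y,q)\,dG_0$. So they lie in $(0,1)$ and solve
\[
\int D(y,q)\,[1-yh(y,q)]\,dG_0=0 .
\]
The first property gives $\beta h(\beta,\beta)\le1\le\alpha h(\alpha,\alpha)$. The second then gives $\alpha=\beta$ and $\alpha h(\alpha,\alpha)=1$. Consequently, $\Pi_2'$ tends to zero uniformly between the ends of the support, and
\[
\Pi_2(P)-\Pi_2(z)=o(1)(P-z).
\]

Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). The set of $(y,v_1,v_2)$ that defines $D_2(y,q)$ is convex, so $D_2$ is log-concave in $y$. Thus $h_c=-\partial_yD_2/D_2$ is nondecreasing in $y$. For $y\le P$,
\begin{align*}
\Pi_2'(y)&\ge\int D_2(y,q)\,[1-yh_c(P,q)]\,dG\\
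&=\Pi_2'(P)+(P-y)\int D_2(y,q)h_c(P,q)\,dG\\
&\qquad+\int[D_2(y,q)-D_2(P,q)]\,[1-Ph_c(P,q)]\,dG .
\end{align*}
The first term is nonnegative. The second is at least $(P-y)[D(\alpha,\alpha)/\alpha-o(1)]$. The third is $o(1)(P-y)$, because $D_2$ is Lipschitz and $Ph_c(P,q)\to1$ uniformly on the support. So (\ref{bound}) gives
\[
\Gamma(y)\ge\big[D(\alpha,\alpha)/\alpha-o(1)\big](P-y),
\]
uniformly in $y$ and $z$. This proves (b). \qed

\end{document}
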